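# A Wick Formula for Non-Isotropic Subgaussian Random Tensors with Applications to Learning and Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgaussianity is a standard assumption on high-dimensional data, but it is stated in terms of linear forms, whereas many learning problems involve polynomials. Talagrand's comparison theorem bounds any norm of a subgaussian vector by its gaussian counterpart. The same statement is false for quadratic forms. In this paper, we find its correct form at every order. We show that a tensor product of arbitrarily dependent subgaussian vectors obeys a Wick formula, in which the covariance is replaced by bounded random matrices. This determines the worst-case size of subgaussian random tensors in *every norm* and for every moment, up to constants that depend only on the order. We give the following applications: *i)* bounds on covariance estimation in an arbitrary norm and on the spectrum of polynomial kernels, *ii)* a polynomial-time test of $\Sigma$-subgaussianity that checks all homogeneous polynomial statistics of degree at most five at once. At degree six, the corresponding thresholds become NP-hard to approximate.

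## 1 Introduction

Rank-one random tensors $a^{\otimes p}$ underlie covariance estimation, the method of moments and kernel methods. A basic problem is to control
$$\Big\|\frac1n\sum_{i=1}^n a_i^{\otimes p}-\mathbb E\,a^{\otimes p}\Big\| \tag{1}$$
for *i.i.d.* subgaussian vectors $a,a_1,\dots,a_n$ in $\mathbb R^d$. Even and Massoulié (2021) bounded (1) in operator norm in terms of an effective dimension. Sharp bounds are now known for this norm (Koltchinskii and Lounici, 2017; Zhivotovskiy, 2024; Al-Ghattas et al., 2025) and for the Frobenius norm (Chen and Sanz-Alonso, 2026).

For $p=1$, there is no need to treat norms one at a time: by Talagrand (1987), gaussian vectors are the worst case for all of them. This fails for $p=2$. The form $\langle x,y\rangle$ is of order $\sqrt d$ for a standard gaussian vector of $\mathbb R^{2d}$, and of order $d$ for the subgaussian vector $(G,G)/\sqrt2$. Diakonikolas et al. (2024) point out the absence of a polynomial comparison theorem and work around it for one specific norm. General bounds on polynomials assume independent coordinates or a Sobolev-type inequality (Latała, 2006; Adamczak and Wolff, 2015).

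### 1.1 Theoretical Contributions

We prove that the example above shows the only obstruction, at every order and in every norm: two factors of the tensor may be tied together by a bounded random matrix.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_*$ for the nuclear norm, and $\mathrm{Sym}$ for the average of a tensor over permutations of its indices. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$. The first two definitions follow Even and Massoulié (2021).

**Definition 1 ($\Sigma$-Subgaussian Random Vector).** Let $\Sigma$ be positive definite. A random vector $a$ is $\Sigma$-subgaussian if
$$\mathbb P\big(|\langle a,x\rangle|>t\sqrt{x^\top\Sigma x}\big)\le 2e^{-t^2/2}\qquad\text{for all }x\in\mathbb R^d,\ t>0. \tag{2}$$

**Definition 2 (Effective Dimension).** With $\sigma_1^2=\|\Sigma\|_{\rm op}$, set $d_{\rm eff}(r)=\mathrm{Tr}(\Sigma^{1/r})/\sigma_1^{2/r}$. We use $r=1$ and $r=1/2$.

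A *matching* $\pi$ is a possibly empty set of disjoint pairs in $[p]$. Let $|\pi|$ be its number of pairs and $U(\pi)$ the set of unmatched indices. Given vectors $g=(g_i)_{i\in U(\pi)}$ and matrices $M=(M_e)_{e\in\pi}$, define a tensor of order $p$ by
$$[g,M]_\pi(k_1,\dots,k_p)=\prod_{i\in U(\pi)}g_i(k_i)\prod_{e=\{i<j\}\in\pi}M_e(k_i,k_j).$$
Let $\mathcal M_\Sigma=\{\Sigma^{1/2}B\Sigma^{1/2}:\|B\|_{\rm op}\le1\}$.

**Definition 3 (Wick Tensor).** A Wick tensor of type $\pi$ is a random tensor $\xi=s\,[G,M]_\pi$, where the $G_i$ are independent with law $\mathcal N(0,\Sigma)$, $s\in[-1,1]$ and $M_e\in\mathcal M_\Sigma$. The variables $s$ and $M_e$ may depend arbitrarily on $G$ and on each other.

Our main result writes any product of $\Sigma$-subgaussian vectors as a conditional expectation of a sum of Wick tensors. Conversely, every Wick tensor is a conditional expectation of such a product. A supremum over all subgaussian laws thus becomes an explicit gaussian expectation.

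**Convex Order and Stein Kernels:** The proof builds on two recent results. Using a tensorization argument of Liu (2025), van Handel (2025) strengthened Talagrand's theorem to a domination in convex order. Hua, Song and Tudose (2026), in their solution of Talagrand's convexity problem, realized this domination by a coupling whose conditional laws are strongly log-concave. We reprove both facts for completeness. Our new step is to integrate by parts under these conditional laws. This trades two factors of the tensor for one bounded matrix. The remaining factors stay dominated by the same gaussian, so the step can be iterated.

### 1.2 Applications in Learning and Testing

**Covariance Estimation in Any Norm.** We determine the worst-case value of (1) for $p=2$ and any norm. The answer is the gaussian value plus one deterministic term, known up to a factor $\sqrt{\ln(2d)}$.

**Polynomial Kernels.** We bound every eigenvalue of the kernel $\langle a,a'\rangle^p$ in terms of effective dimensions. In particular, when $\Sigma=I_d$, independent copies satisfy $\mathbb E\langle a,a'\rangle^3\lesssim d$, whereas a direct use of (2) gives $d^{3/2}$.

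**Testing Subgaussianity.** Even and Massoulié (2021) ask for efficient tests of $\Sigma$-subgaussianity. The certificates of Diakonikolas et al. (2024) check the moments of one-dimensional marginals. For $p\le5$, our test checks all homogeneous polynomials of degree $p$. It rejects some laws whose marginals satisfy (2) down to probability $e^{-c\sqrt d}$.

**Organization of the paper.** Section 2 states the Wick formula and two comparison theorems. Section 3 presents the coupling behind them. Sections 4 and 5 contain the applications. Proofs are in the appendix.

## 2 Main Theoretical Results

### 2.1 Wick Formula for Subgaussian Vectors

**Theorem 1 (Subgaussian Wick Formula).** There is a universal constant $\kappa$ with the following property. Let $X=(X_1,\dots,X_p)$ be a tuple of $\Sigma$-subgaussian vectors with arbitrary joint law. On an extension of the probability space, there are Wick tensors $\xi_\pi$, one of each type, such that
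$$X_1\otimes\cdots\otimes X_p=\sum_\pi c_\pi\,\mathbb E[\xi_\pi\mid X],\qquad c_\pi=(\kappa\sqrt p)^p\,|\pi|!\,. \tag{3}$$
Conversely, for every Wick tensor $\xi$ there are $\Sigma$-subgaussian vectors $X_1,\dots,X_p$ such that $\xi=\mathbb E[X_1\otimes\cdots\otimes X_p\mid\xi]$.

In what follows, $C_p=\sum_\pi c_\pi$.

**Remark 1.** For even $p$ and $\Sigma=I_d$, formula (3) shows that $C_p|v|^p-\mathbb E\langle a,v\rangle^p$ is a sum of squares (Appendix B.4). This recovers the main theorem of Diakonikolas et al. (2024), with a worse dependence on $p$.

### 2.2 Comparison Bound Without Centering

For an even convex function $\Phi\ge0$ on tensors of order $p$, define
$$W(\Phi)=\max_\pi\ \mathbb E\Big[\max_{M_e\in\mathcal M_\Sigma,\ e\in\pi}\Phi\big([G,M]_\pi\big)\Big],$$
where the $G_i$ are independent with law $\mathcal N(0,\Sigma)$.

**Theorem 2 (Comparison Without Centering).** For every such $\Phi$,
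$$W(\Phi)\ \le\ \sup_X\ \mathbb E\,\Phi(X_1\otimes\cdots\otimes X_p)\ \le\ W\big(\Phi(C_p\,\cdot)\big),$$
where the supremum is over all tuples of $\Sigma$-subgaussian vectors.

Taking $\Phi=\|\cdot\|^q$ gives two-sided bounds on all moments of any seminorm, with a constant that does not depend on $d$, $\Sigma$, $q$ or the seminorm. For $p=1$ this is Talagrand's theorem. For $p=2$ it reads as follows.

**Corollary 1 (Suprema of Quadratic Forms).** Let $\mathcal A$ be a bounded set of matrices and $q\ge1$. With the outer supremum over all $\Sigma$-subgaussian pairs $X,Y$,
$$\sup_{X,Y}\Big\|\sup_{A\in\mathcal A}|X^\top AY|\Big\|_{L^q}\asymp\Big\|\sup_{A\in\mathcal A}|G_1^\top AG_2|\Big\|_{L^q}+\sup_{A\in\mathcal A}\|\Sigma^{1/2}A\Sigma^{1/2}\|_*.$$

For a single positive semi-definite form, an upper bound of this type is due to Hsu et al. (2012).

### 2.3 Comparison Bound With Centering

**Theorem 3 (Comparison With Centering).** Let $\|\cdot\|$ be a seminorm on symmetric tensors of order $p$, and let $n,q\ge1$. Then
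$$\sup_a\Big(\mathbb E\Big\|\frac1n\sum_{i=1}^n a_i^{\otimes p}-\mathbb E\,a^{\otimes p}\Big\|^q\Big)^{1/q}\asymp\ \sup_\xi\Big(\mathbb E\Big\|\frac1n\sum_{i=1}^n\varepsilon_i\,\mathrm{Sym}\,\xi_i\Big\|^q\Big)^{1/q}.$$
The suprema are over $\Sigma$-subgaussian laws and over Wick tensors. The $a_i$ and $\xi_i$ are *i.i.d.* copies, and the $\varepsilon_i$ are independent uniform signs.

## 3 Results on Coupling Subgaussian and Gaussian Vectors

In this section, $G$ is a standard gaussian vector of $\mathbb R^m$. We say that $X$ is *dominated* if $\mathbb Eh(X)\le\mathbb Eh(G)$ for every convex $h:\mathbb R^m\to\mathbb R$. A dominated vector is centered and has moments of all orders.

**Lemma 1 (Convex Domination; van Handel, 2025).** There is a universal $\kappa_0$ such that, if $\mathbb Ee^{\langle v,X\rangle}\le e^{|v|^2/2}$ for all $v$, then $X/\kappa_0$ is dominated.

**Lemma 2 (Stein Coupling).** If $X$ is dominated, there is a coupling of $X$, $G$ and a random matrix $\tau$ with $\|\tau\|_{\rm op}\le1$ such that
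$$\mathbb E\big[(G-X)\,\varphi(X,G)\big]=\mathbb E\big[\tau\,\nabla_g\varphi(X,G)\big] \tag{4}$$
whenever $\varphi(x,g)$ and $\nabla_g\varphi(x,g)$ are continuous with polynomial growth.

The next identity is the step that we iterate. It requires no convexity of $f$.

**Proposition 1 (Second-Order Comparison).** If $X$ is dominated, there is a coupling of $X$, $G$, a symmetric random matrix $\tau$ with $\|\tau\|_{\rm op}\le1$, and a *dominated* vector $Z$, such that
$$f(X)=\mathbb E\Big[f(G)-\tfrac12\langle\tau,\nabla^2f(Z)\rangle\ \Big|\ X\Big] \tag{5}$$
for every $C^2$ function $f$ whose Hessian has polynomial growth.

## 4 Covariance Estimation and Polynomial Kernels

### 4.1 Covariance Estimation in Any Norm

Fix a seminorm on symmetric matrices. Let $\Delta_n(a)$ be the expectation of (1) for $p=2$, and let $\rho$ be the largest value of $\|M\|$ over symmetric $M\in\mathcal M_\Sigma$.

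**Proposition 2 (Worst-Case Error of the Sample Covariance).** With $G\sim\mathcal N(0,\Sigma)$ and the supremum over $\Sigma$-subgaussian laws,
$$\Delta_n(G)+\frac{\rho}{\sqrt n}\ \lesssim\ \sup_a\Delta_n(a)\ \lesssim\ \Delta_n(G)+\rho\sqrt{\frac{\ln(2d)}n}.$$

Any bound on $\Delta_n$ proved for gaussian data, for instance in a masked or sparse norm, thus transfers to subgaussian data once $\rho$ is computed.

### 4.2 Spectrum of Polynomial Kernels

**Proposition 3 (Eigenvalues of Polynomial Kernels).** Let $a,a'$ be *i.i.d.* and $\Sigma$-subgaussian. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel $\langle x,y\rangle^p$ under the law of $a$. Then
$$\lambda_j\lesssim\sigma_1^{2p}\max_{0\le k\le \lfloor p/2\rfloor}\ d_{\rm eff}(1/2)^k\,\min\Big\{1,\frac{d_{\rm eff}(1)^{p-2k}}{j}\Big\}.$$
In particular, $\mathbb E\langle a,a'\rangle^p\lesssim\sigma_1^{2p}\,d_{\rm eff}(1/2)^{\lfloor p/2\rfloor}$.

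**Remark 2.** Let $\Sigma=I_d$. Then $\lambda_j\lesssim1$ for $j\ge d^{p-1}$. Thus $\mathbb E\langle A,a^{\otimes p}\rangle^2\lesssim|A|^2$ on a subspace of codimension at most $d^{p-1}$, in a space of dimension of order $d^p$. For $p=2$, at most $d$ quadratic forms need to be removed.

**Remark 3.** The bound $\mathbb E\langle a,a'\rangle^3\lesssim d$ is attained by independent skewed coordinates. For log-concave vectors, a third-moment bound that implies it is a key input of Bizeul, Klartag and Lehec (2026). Here no convexity of the law is assumed.

## 5 Testing $\Sigma$-Subgaussianity

### 5.1 General Considerations on Polynomial Statistics

No test can verify (2) exactly, since a very small mass placed far away violates it and is never observed. One can instead look for a statistic that is too large for subgaussian data. For a symmetric tensor $A$ of order $p$, the relevant threshold is
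$$h_\Sigma(A)=\sup\big\{\mathbb E|\langle A,a^{\otimes p}\rangle|:\ a\text{ is }\Sigma\text{-subgaussian}\big\}.$$
Theorem 2 and polarization (Appendix B.3) give
$$h_\Sigma(A)\asymp w(A):=\max_\pi\ \mathbb E\max_M\big|\langle A,[G,M]_\pi\rangle\big|. \tag{6}$$
For example, $h_\Sigma(A)\asymp\mathbb E\|\Sigma^{1/2}A(G,\cdot,\cdot)\Sigma^{1/2}\|_*$ when $p=3$.

For $p\le5$, a matching has at most two pairs. With one pair, the inner maximum in (6) is a nuclear norm. With two, it is the maximum of a bilinear form over pairs of orthogonal matrices. Naor, Regev and Vidick (2013, Theorem 1 and Remark 2) find in polynomial time a pair that attains at least one third of this maximum. We measure time in arithmetic operations.

### 5.2 An Efficient Test up to Degree Five

Let $m_p$ be the number of matchings of $[p]$, $L=3m_pC_p$ and $A_0=0$. For $t=1,\dots,n$, the algorithm:

1. Draws a uniform matching $\pi$ and independent $G_i\sim\mathcal N(0,\Sigma)$.
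2. Finds $s\in\{\pm1\}$ and $M_e\in\mathcal M_\Sigma$ such that $s\langle A_{t-1},[G,M]_\pi\rangle$ is at least one third of its maximum.
3. Sets $\xi_t=s\,\mathrm{Sym}[G,M]_\pi$ and $A_t=A_{t-1}+a_t^{\otimes p}-L\xi_t$.

It accepts if $|A_n|^2\le Kn(\mathrm{Tr}\,\Sigma)^p/\delta$, for a large enough universal constant $K$. The update is an instance of the approachability strategy of Blackwell (1956).

**Theorem 4 (Testing All Polynomial Statistics).** Let $p\le5$ and $\delta\in(0,1)$. The test runs in time polynomial in $n$ and $d$.

*i)* If the $a_t$ are *i.i.d.* and $\Sigma$-subgaussian, it accepts with probability at least $1-\delta$.

*ii)* For arbitrary data, with probability at least $1-\delta$, either it rejects or every symmetric $A$ satisfies
$$\Big|\frac1n\sum_{t=1}^n\langle A,a_t^{\otimes p}\rangle\Big|\lesssim h_\Sigma(A)+\sigma_1^p\sqrt{\frac{d_{\rm eff}(1)^p}{n\delta}}\;|A|. \tag{7}$$

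**Remark 4.** After whitening, $\Sigma=I_d$ and $h_\Sigma(A)\gtrsim|A|$. This follows from the empty matching in (6) and the equivalence of moments of gaussian chaos. The last term of (7) can then be dropped once $n\ge d^p/\delta$.

**Remark 5 (Beyond Marginals).** Let $d=\binom m2$ and $a_{ij}=c\,r^{-1/2}\sum_{l\le r}g_{li}g_{lj}$ for $i<j$, with independent standard gaussians $g_{li}$. For a small universal $c>0$, the Hanson–Wright inequality gives (2) with $\Sigma=I_d$ for all $t\le\sqrt r$.

Consider the triangle statistic $\sum_{i<j<k}a_{ij}a_{jk}a_{ik}$, as in Bubeck et al. (2016). Its mean is $c^3\binom m3/\sqrt r$ and its standard deviation is $O(m^3)$. Its threshold is $O(\sqrt d\,|A|)=O(m^{5/2})$. With $n=\lceil d^3/\delta\rceil$, the test therefore rejects with probability at least $1-2\delta$ when $r\le c'm$, for a small universal $c'>0$. Taking $r$ of order $\sqrt d$, it detects a failure of (2) that occurs only in exponentially small tails.

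### 5.3 Hardness at Degree Six

**Theorem 5 (Complexity of the Threshold).** For $p\le5$, $h_\Sigma(A)$ can be approximated within a universal factor in randomized polynomial time. For $p=6$ and $\Sigma=I_d$, approximating it within any constant factor is NP-hard.

## 6 Conclusion

For polynomial processes, the worst $\Sigma$-subgaussian laws are built from gaussian vectors and bounded random matrices. This gives comparison bounds in every norm, and shows that the resulting thresholds are computable up to degree five but not at degree six. The optimal growth of $C_p$ and the optimal sample size of the test remain open.

## References

- R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
- O. Al-Ghattas, J. Chen, D. Sanz-Alonso. Sharp concentration of simple random tensors. *Information and Inference*, 2025.
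- P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- J. Chen, D. Sanz-Alonso. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084, 2026.
- I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.
- M. Even, L. Massoulié. Concentration of non-isotropic random tensors with applications to learning and empirical risk minimization. *COLT*, 2021.
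- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- D. Hua, A. Song, S. Tudose. On Talagrand's convexity conjecture. Preprint, 2026.
- V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.
- J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
- A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *STOC*, 2013; arXiv:1210.7656.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.
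- N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.*, 2024.

## Appendix A. Coupling Subgaussian and Gaussian Vectors

### A.1 Proof of Lemma 1

We follow Liu (2025) and van Handel (2025). Talagrand's theorem states that, under the hypothesis of the lemma and in any dimension,
$$\mathbb E\max_{t\in T}\langle t,X\rangle\le\kappa_0\,\mathbb E\max_{t\in T}\langle t,G\rangle\qquad\text{for every finite set }T. \tag{8}$$

By monotone convergence, it suffices to prove $\mathbb Eh(X)\le\mathbb Eh(\kappa_0G)$ when $h(x)=\max_j(\langle y_j,x\rangle+b_j)$ is a finite maximum. Let $j(x)$ be the first maximizing index, $\beta=\mathbb Eb_{j(X)}$ and $\delta>0$. Apply (8) to the concatenation of $n$ independent copies $X^l$ of $X$, which satisfies the same hypothesis, and to
$$T=\Big\{(y_{j_1},\dots,y_{j_n}):\ \sum_lb_{j_l}\ge n(\beta-\delta)\Big\}.$$

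The right side of (8) is at most $n\,(\mathbb Eh(\kappa_0G)-\beta+\delta)$.

By the law of large numbers, $(y_{j(X^l)})_l\in T$ with probability tending to one. Otherwise the maximum on the left is at least $-\max_j|y_j|\sum_l|X^l|$, which is $O(n)$ in $L^2$. The left side is therefore at least $n\,(\mathbb Eh(X)-\beta-o(1))$. Let $n\to\infty$ and then $\delta\to0$. ∎

### A.2 Proof of Lemma 2

**Step 1: log-concave conditional laws.** This is the coupling of Hua, Song and Tudose (2026). Assume first that $X$ takes finitely many values $x_i$, with probabilities $p_i>0$, and that $X/\theta$ is dominated for some $\theta\in(0,1)$. Set
$$J(y,b)=\mathbb E\ln\sum_ie^{\langle y_i,G\rangle+b_i}-\sum_ip_i\big(\langle y_i,x_i\rangle+b_i\big).$$
Since $X$ is centered, $J$ is unchanged when a common pair is added to all the $(y_i,b_i)$. We may therefore restrict it to the subspace where $\sum_ip_iy_i=0$ and $\sum_ip_ib_i=0$.

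On this subspace, $h(g)=\max_i(\langle y_i,g\rangle+b_i)$ is nonnegative, and
$$\sum_ip_i\big(\langle y_i,x_i\rangle+b_i\big)=\theta\sum_ip_i\big(\langle y_i,x_i/\theta\rangle+b_i\big)\le\theta\,\mathbb Eh(X/\theta)\le\theta\,\mathbb Eh(G).$$
Hence $J\ge(1-\theta)\mathbb Eh(G)$. The map $(y,b)\mapsto\mathbb Eh(G)$ is continuous and positively homogeneous. If it vanishes, all the affine functions defining $h$ are nonpositive with zero weighted average, so $(y,b)=0$. Thus $J$ is coercive on the subspace and has a global minimizer.

At a minimizer, let $w_i(g)=e^{\langle y_i,g\rangle+b_i}/\sum_je^{\langle y_j,g\rangle+b_j}$. The first-order conditions are
$$\mathbb Ew_i(G)=p_i,\qquad\mathbb E[G\,w_i(G)]=p_ix_i.$$
Let $\gamma$ be the standard gaussian measure. Then $\nu_i=w_i\gamma/p_i$ is a probability measure with mean $x_i$, and $\sum_ip_i\nu_i=\gamma$. Moreover, $\ln w_i$ is concave.

**Step 2: integration by parts.** By Caffarelli's theorem (2000), a probability measure with a log-concave density relative to $\gamma$ is the image of $\gamma$ under a 1-Lipschitz map. Let $F_i$ be such a map for $\nu_i$.

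Let $Y,Y'$ be standard gaussian vectors and $V$ be uniform on $[0,1]$, with $X,Y,Y',V$ independent. Put $Y''=VY+\sqrt{1-V^2}\,Y'$. The gaussian covariance identity states that
$$\mathrm{Cov}(f(Y),g(Y))=\mathbb E\langle\nabla f(Y''),\nabla g(Y)\rangle$$
for locally Lipschitz functions whose gradients have polynomial growth. As in Chatterjee (2009), we use it to build a Stein kernel. Set
$$G=F_X(Y),\qquad\tau=DF_X(Y'')\,DF_X(Y)^\top.$$
Then $G\sim\gamma$ and $\|\tau\|_{\rm op}\le1$. Given $X=x_i$, apply the identity with $f$ a coordinate of $F_i$ and $g=\varphi(x_i,F_i(\cdot))$. Since $\mathbb EF_i(Y)=x_i$, this gives (4).

**Step 3: general laws.** Let $\mathcal F_n$ be finite $\sigma$-fields increasing to $\sigma(X)$, and let $X^n=(1-1/n)\,\mathbb E[X\mid\mathcal F_n]$ for $n\ge2$. By Jensen's inequality, $X^n$ satisfies the assumption of Step 1, and $X^n\to X$ almost surely.

The resulting triples $(X^n,G^n,\tau^n)$ have moments of every order bounded uniformly in $n$. A subsequence converges in law. The first two marginals of the limit are the laws of $X$ and $G$, and $\|\tau\|_{\rm op}\le1$. Identity (4) passes to the limit by uniform integrability. ∎

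### A.3 Proof of Proposition 1

Take the coupling of Lemma 2 and let $Z^t=X+t(G-X)$. For bounded continuous $\psi$, apply the $k$-th coordinate of (4) to $\varphi(x,g)=\psi(x)\,\partial_kf(x+t(g-x))$, and sum over $k$. This gives
$$\mathbb E\big[\psi(X)\langle G-X,\nabla f(Z^t)\rangle\big]=t\,\mathbb E\big[\psi(X)\langle\tau,\nabla^2f(Z^t)\rangle\big].$$
Integrating over $t\in[0,1]$ yields (5) with $Z=Z^S$, where $S$ is independent of everything else and has density $2t$ on $[0,1]$. We may replace $\tau$ by its symmetric part. Finally, for convex $h$,
$$\mathbb Eh(Z)\le\mathbb E[(1-S)h(X)+Sh(G)]\le\mathbb Eh(G).\qquad∎$$

## Appendix B. Proof of Theorems 1, 2 and 3

### B.1 Proof of Theorem 1

Applying $\Sigma^{\pm1/2}$ to each factor reduces (3) to $\Sigma=I_d$.

**Step 1: dominated tuples.** We claim that if $X=(X_1,\dots,X_p)$ is dominated as a vector of $\mathbb R^{pd}$, then there are Wick tensors with
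$$X_1\otimes\cdots\otimes X_p=\sum_\pi|\pi|!\ \mathbb E[\xi_\pi\mid X]. \tag{9}$$
We argue by induction. The case $p=0$ is trivial, and the case $p=1$ is (5) for linear $f$.

For $p\ge2$, apply (5) to the monomials $f(x)=\prod_ix_i(k_i)$. For $e=\{i<j\}$, let $\tau_e$ be the $(i,j)$ block of $\tau$, so that $\|\tau_e\|_{\rm op}\le1$. Placing each factor in its own index positions, we get
$$X_1\otimes\cdots\otimes X_p=\mathbb E\Big[G_1\otimes\cdots\otimes G_p-\sum_e\tau_e\otimes\bigotimes_{l\notin e}Z_l\ \Big|\ X\Big]. \tag{10}$$
The blocks $G_i$ are independent standard gaussians, so the first term is a Wick tensor of empty type.

For each $e$, the tuple $Z^e=(Z_l)_{l\notin e}$ is dominated. The induction hypothesis provides Wick tensors $\xi^e_{\pi'}$, indexed by the matchings $\pi'$ of $[p]\setminus e$. Sample them, together with their factors, from their conditional law given $Z^e$, using fresh randomness. Then
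$$\bigotimes_{l\notin e}Z_l=\sum_{\pi'}|\pi'|!\ \mathbb E[\xi^e_{\pi'}\mid X,G,\tau,Z].$$
Since Definition 3 allows the matrices to depend arbitrarily on the gaussian factors, $-\tau_e\otimes\xi^e_{\pi'}$ is a Wick tensor of type $\pi'\cup\{e\}$.

After substitution in (10), a matching $\pi$ with $k\ge1$ pairs appears once for each $e\in\pi$, with coefficient $(k-1)!$. Let $\xi_\pi$ be one of these $k$ tensors, chosen uniformly and independently of everything else. Its gaussian factors keep their joint law, so it is a Wick tensor. This proves (9).

**Step 2: subgaussian tuples.** Let $\widetilde X_i=\varepsilon_iX_i$, with independent uniform signs. For a unit vector $x$, (2) gives $\mathbb E\langle X_i,x\rangle^{2k}\le2^{k+1}k!$. Since $(2k)!\ge2^k(k!)^2$,
$$\mathbb Ee^{\lambda\langle\widetilde X_i,x\rangle}\le1+2\sum_{k\ge1}\frac{\lambda^{2k}}{k!}\le e^{2\lambda^2}.$$
Hölder's inequality then gives $\mathbb Ee^{\langle v,\widetilde X\rangle}\le e^{2p|v|^2}$ on $\mathbb R^{pd}$. By Lemma 1, $\widetilde X/(\kappa\sqrt p)$ is dominated, with $\kappa=2\kappa_0$.

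Apply (9) to this vector, sampling the Wick tensors given $\widetilde X$ with fresh randomness. Multiply by $\varepsilon_1\cdots\varepsilon_p$, absorb this sign into the scalars $s$, and condition on $X$. This gives (3).

**Step 3: the converse.** Let $\xi=s[G,M]_\pi$ with $M_e=\Sigma^{1/2}B_e\Sigma^{1/2}$. Set $X_i=G_i$ for $i\in U(\pi)$. For $e=\{i<j\}\in\pi$, draw a fresh standard gaussian $Y_e$ and set
$$X_i=\Sigma^{1/2}B_eY_e,\qquad X_j=\Sigma^{1/2}Y_e.$$
Given $B_e$, each of these two vectors is gaussian with covariance at most $\Sigma$, so each is $\Sigma$-subgaussian. Finally, multiply $X_1$ by $s$, which preserves (2). Averaging $X_1\otimes\cdots\otimes X_p$ over the $Y_e$ returns $\xi$. ∎

### B.2 Proof of Theorem 2

An even convex function satisfies $\Phi(sT)\le\Phi(T)$ for $|s|\le1$. By (3) and Jensen's inequality,
$$\mathbb E\,\Phi(X_1\otimes\cdots\otimes X_p)\le\sum_\pi\frac{c_\pi}{C_p}\,\mathbb E\,\Phi(C_p\xi_\pi)\le W\big(\Phi(C_p\,\cdot)\big).$$
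For the lower bound, take the best matching and a measurable maximizer $M(G)$. Apply the converse part of Theorem 1 to $[G,M(G)]_\pi$, and then Jensen's inequality. ∎

Corollary 1 is the case $\Phi(T)=\sup_{A\in\mathcal A}|\langle A,T\rangle|^q$, by duality between the operator and nuclear norms.

### B.3 Proof of Theorem 3 and of (6)

**Upper bound.** By symmetrization, the left side of Theorem 3 is at most twice the corresponding moment of $\frac1n\sum_i\varepsilon_ia_i^{\otimes p}$. Apply (3) with $X_1=\dots=X_p=a_i$, independently for each $i$ and independently of the signs, and apply $\mathrm{Sym}$ to both sides. Conditional Jensen and the triangle inequality give the result, with constant $2C_p$.

**Lower bound.** Given a Wick tensor $\xi$, take $X_1,\dots,X_p$ from the converse part of Theorem 1. With fresh signs $\eta_k$, let $b=p^{-3/2}\sum_k\eta_kX_k$. By a union bound, the probability in (2) for $b$ is at most
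$$\min\{1,2pe^{-pt^2/2}\}\le(2p)^{1/p}e^{-t^2/2}\le2e^{-t^2/2}.$$
So $b$ is $\Sigma$-subgaussian. Polarization gives
$$\mathrm{Sym}\,\xi=\frac{p^{3p/2}}{p!}\,\mathbb E\big[\eta_1\cdots\eta_p\,b^{\otimes p}\mid\xi\big]. \tag{11}$$
Take independent copies and absorb the products of the $\eta_k$ into the signs $\varepsilon_i$. By Jensen's inequality, it remains to bound the moment of $\frac1n\sum_i\varepsilon_ib_i^{\otimes p}$.

The vectors $a_i^\pm=b_i\mathbf 1_{\{\varepsilon_i=\pm1\}}$ have the same $\Sigma$-subgaussian law. With $T=\mathbb E(a_1^+)^{\otimes p}$,
$$\sum_i\varepsilon_ib_i^{\otimes p}=\sum_i\big((a_i^+)^{\otimes p}-T\big)-\sum_i\big((a_i^-)^{\otimes p}-T\big).$$
The triangle inequality completes the proof.

**Proof of (6).** Theorem 2 gives $h_\Sigma(A)\le C_p\,w(A)$. For symmetric $A$, identity (11) gives $w(A)\le p^{3p/2}h_\Sigma(A)/p!$. ∎

### B.4 Proof of Remark 1

Let $\xi$ have $k$ pairs, and split its $p-2k$ unmatched indices into two halves $I,I'$. Set
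$$u=\prod_{i\in I}\langle G_i,v\rangle\,v^{\otimes k},\qquad u'=\prod_{i\in I'}\langle G_i,v\rangle\,v^{\otimes k},\qquad Q=s\bigotimes_eM_e.$$
Then $\langle\xi,v^{\otimes p}\rangle=\langle u,Qu'\rangle$ and $\|Q\|_{\rm op}\le1$. Hence $\frac12(|u|^2+|u'|^2)-\langle u,Qu'\rangle$ is a sum of squares in $v$. So is its expectation, which equals $|v|^p-\mathbb E\langle\xi,v^{\otimes p}\rangle$. Sum with the weights $c_\pi$ of (3). ∎

## Appendix C. Covariance Estimation and Polynomial Kernels

### C.1 Proof of Proposition 2

We use Theorem 3 with $q=1$. There are two types of Wick tensors of order two.

For $\xi=s\,G\otimes G'$, the contraction principle removes the scalars $s_i$. Moreover, $\mathrm{Sym}(G\otimes G')=\frac12(UU^\top-VV^\top)$, where $U,V=(G\pm G')/\sqrt2$ are independent with law $\mathcal N(0,\Sigma)$. This type contributes at most $\Delta_n(G)$.

For $\xi=sM$, write $\mathrm{Sym}\,\xi_i=\Sigma^{1/2}B_i\Sigma^{1/2}$ with $B_i$ symmetric and $\|B_i\|_{\rm op}\le1$. Given the $B_i$, the matrix Khintchine inequality (Tropp, 2015) gives $\mathbb E\|\sum_i\varepsilon_iB_i\|_{\rm op}\le\sqrt{2n\ln(2d)}$. This type contributes at most $\rho\sqrt{2\ln(2d)/n}$.

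For the lower bound, $G$ is itself $\Sigma$-subgaussian. A constant matrix $M$ attaining $\rho$ contributes $\rho\,\mathbb E|\sum_i\varepsilon_i|/n\gtrsim\rho/\sqrt n$. ∎

### C.2 Proof of Proposition 3

The nonzero $\lambda_j$ are the nonzero eigenvalues of the second-moment operator $\Lambda$ of $a^{\otimes p}$. Let $\Lambda_\pi$ be the second-moment operator of $\xi_\pi$. By (3) and Jensen's inequality, $\Lambda\preceq C_p\sum_\pi c_\pi\Lambda_\pi$.

Every $M=\Sigma^{1/2}B\Sigma^{1/2}\in\mathcal M_\Sigma$ satisfies $|M|^2=\mathrm{Tr}(B\Sigma B^\top\Sigma)\le\mathrm{Tr}\,\Sigma^2$. Let $k=|\pi|$, and let $A(G)$ be the contraction of $A$ with the gaussian factors. By Cauchy–Schwarz and the independence of the $G_i$,
$$\mathbb E\langle A,\xi_\pi\rangle^2\le(\mathrm{Tr}\,\Sigma^2)^k\,\mathbb E|A(G)|^2\le\sigma_1^{2p}\,d_{\rm eff}(1/2)^k\,|A|^2. \tag{12}$$
Similarly,
$$\mathrm{Tr}\,\Lambda_\pi=\mathbb E|\xi_\pi|^2\le\sigma_1^{2p}\,d_{\rm eff}(1/2)^k\,d_{\rm eff}(1)^{p-2k}\le(\mathrm{Tr}\,\Sigma)^p. \tag{13}$$
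The sum of the $j$ largest eigenvalues is monotone and subadditive. Therefore
$$j\lambda_j\lesssim\sum_\pi\min\{j\|\Lambda_\pi\|_{\rm op},\ \mathrm{Tr}\,\Lambda_\pi\},$$
which is the first claim. The second follows from $\mathbb E\langle a,a'\rangle^p=|\mathbb E\,a^{\otimes p}|^2\le\lambda_1$. ∎

## Appendix D. Testing $\Sigma$-Subgaussianity

### D.1 Proof of Theorem 4

Let $\bar\xi_t$ be the conditional expectation of $\xi_t$ given the first $t-1$ steps. Given these steps, $\xi_t$ is a symmetrized Wick tensor. Hence $\mathbb E|\xi_t|^2\le(\mathrm{Tr}\,\Sigma)^p$ by (13), and
$$\langle A_{t-1},\bar\xi_t\rangle\ge\frac{w(A_{t-1})}{3m_p},\qquad|\langle A,\bar\xi_t\rangle|\le w(A)\quad\text{for all symmetric }A. \tag{14}$$

*i)* For *i.i.d.* $\Sigma$-subgaussian data,
$$\langle A_{t-1},\mathbb E\,a^{\otimes p}\rangle\le h_\Sigma(A_{t-1})\le C_p\,w(A_{t-1})\le L\langle A_{t-1},\bar\xi_t\rangle.$$
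The cross term in the expansion of $|A_t|^2$ thus has nonpositive expectation. Minkowski's inequality in an eigenbasis of $\Sigma$ gives $\mathbb E|a|^{2p}\lesssim(\mathrm{Tr}\,\Sigma)^p$. Consequently, for $K$ large enough,
$$\mathbb E|A_n|^2\le\sum_t\mathbb E|a_t^{\otimes p}-L\xi_t|^2\le Kn(\mathrm{Tr}\,\Sigma)^p.$$
Markov's inequality concludes.

*ii)* For any data, $D_n=\sum_t(\xi_t-\bar\xi_t)$ is a martingale with $\mathbb E|D_n|^2\le n(\mathrm{Tr}\,\Sigma)^p$. With probability at least $1-\delta$, we have $|D_n|^2\le n(\mathrm{Tr}\,\Sigma)^p/\delta$. Now
$$\frac1n\sum_ta_t^{\otimes p}=\frac Ln\sum_t\bar\xi_t+\frac{A_n+LD_n}n.$$
If the test accepts, (7) follows from (14), (6) and Cauchy–Schwarz. ∎

### D.2 Proof of Theorem 5

**Degrees up to five.** Reduce to $\Sigma=I_d$ by a linear change of variables. For each matching, average the value found by step 2 of the algorithm, applied to $A$, over independent draws of $G$. The largest of the corresponding expectations lies between $w(A)/3$ and $w(A)$. By (12), each draw has second moment at most $d^2|A|^2$, while $w(A)\gtrsim|A|$. By Chebyshev's inequality and (6), $O(d^2/\delta)$ draws give a constant-factor approximation with probability at least $1-\delta$.

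**Degree six.** Let $F(z)$ be an average of monomials $\pm z_iz_jz_l$, each in three distinct variables among $z_1,\dots,z_k$. Let $\mu=\max_{z\in\{\pm1\}^k}F(z)$. For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $\mu\ge1-\epsilon$ from $\mu\le\epsilon$ (Håstad, 2001). Since $F$ is odd, multilinear and homogeneous, $|F(z)|\le\mu\max_i|z_i|^3$ on $\mathbb R^k$.

Let $d=2k^2$, and split $x\in\mathbb R^d$ into blocks $u_1,v_1,\dots,u_k,v_k\in\mathbb R^k$. Put $q_i(x)=\langle u_i,v_i\rangle/k$, and let $A$ be the symmetric tensor of the degree-six polynomial $F(q_1(x),\dots,q_k(x))$. We show that $h_{I_d}(A)\asymp\mu$, which proves the hardness.

The matrix of $q_i$ has nuclear norm $1$ and Frobenius norm at most $k^{-1/2}$. For any $I_d$-subgaussian $a$, Corollary 1 gives
$$\big\|\max_i|q_i(a)|\big\|_{L^3}\lesssim k^{1/3}k^{-1/2}+1\lesssim1.$$
Hence $h_{I_d}(A)\lesssim\mu$.

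Conversely, let $z$ attain $\mu$. Take $u_i=Y_i/\sqrt2$ and $v_i=z_iY_i/\sqrt2$, with independent standard gaussians $Y_i$. The resulting vector $a$ is $I_d$-subgaussian, and the $q_i(a)$ are independent with means $z_i/2$. Therefore $h_{I_d}(A)\ge F(z)/8=\mu/8$. ∎
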